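\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\def\R{{\mathbb{R}}}
\def\cK{{\mathcal{K}}}
\def\cW{{\mathcal{W}}}
\def\bn{{\mathbf{n}}}
\def\var{\mathop{\mathrm{var}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Dimension Reduction and the Cost of a Common Composition in Gaussian Concentric Permutation Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concentric permutation code is a union of permutation source codes. When its subcodes share a composition with $K$ parts, its design is known to reduce to $K$-dimensional vector quantization. We sharpen this reduction and extend it to arbitrary compositions, for Variant~I codes, an i.i.d.\ Gaussian source, a fixed rate--distortion slope, and large block length $n$. For any number of subcodes, an optimal common composition has $K=\ln\ln n/\ln\rho+O(1)$ parts, where $\rho$ is an explicit function of the slope. In Lagrangian cost per letter, the best such code beats entropy-constrained scalar quantization by, to leading order, an explicit multiple of $(\ln n)(\ln\ln n)/n$. It beats the best single permutation code by only $O(1/n)$. With $J$ subcodes of arbitrary compositions, variable-rate design reduces to dimension $O(J\ln\ln n)$ at a loss of $o(1/n)$. Different compositions are strictly better: fixed-rate codes with polylogarithmically many subcodes gain a further amount of order at least $(\ln\ln n)/n$.
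\end{abstract}

\section{Introduction}
The codewords of a permutation source code~\cite{Dunn,BJW} are the rearrangements of one \emph{initial codeword}, so a vector is encoded by sorting it. The rate is set by the \emph{composition}, which lists how often each level occurs in the initial codeword. Berger~\cite{Berger} showed that the best such codes approach the performance of entropy-constrained scalar quantization (ECSQ) as the block length $n$ grows. Goyal, Savari, and Wang~\cite{GSW} found that, for a uniform source, some codes of finite length do better than this limit.

Lu \emph{et al.}~\cite{Lu} proposed using several initial codewords. Nguyen, Varshney, and Goyal~\cite{NVG} named the result a concentric permutation code and proved a reduction theorem: if all subcodes have the same composition, with $K$ parts, then the best initial codewords come from an optimal vector quantizer (VQ) in $\R^K$~\cite[Thm.~1]{NVG}. The theorem takes the composition as given, and $K$ may be anything up to $n$. It does not say how well the resulting codes perform, or what is lost by sharing a composition. Simulations at $n=7$ suggested that little is lost, and performance guarantees were left open.

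We take up these questions for a unit-variance Gaussian source and Variant~I codes (those without sign changes). The criterion is distortion plus $\lambda$ times rate, with $\lambda\in(0,2)$ fixed and $n$ large. The answers involve
\begin{equation}
\rho=\frac{2+\lambda}{2-\lambda}\qquad\mbox{and}\qquad \kappa=\frac{\ln\ln n}{\ln\rho}. \label{eq:kappa}
\end{equation}
For an optimal common composition, the VQ of~\cite{NVG} has dimension $\kappa+O(1)$, however many subcodes there are. All but $d$ of its coordinates can be ignored at a loss of $O(\rho^{-d}/n)$ per letter. The best common-composition code improves on ECSQ by $(\lambda\kappa/2+O(1))(\ln n)/n$, and a single permutation code comes within $O(1/n)$ of it.

We then drop the hypothesis of a common composition. With $J$ subcodes and variable-rate coding, the design reduces to dimension $J(\kappa+O(1))$ at a loss of $o(1/n)$. Varying the composition also gives a gain that varying the levels cannot match. We convert VQs for white Gaussian vectors into fixed-rate codes that improve on every common-composition code by at least $(0.8\lambda-o(1))\kappa/n$ and can still be encoded in $O(n\log n)$ operations.

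The closest earlier work on the number of levels concerns ECSQ. Gy\"orgy \emph{et al.}~\cite{GLCB} showed that Gaussian tails are the borderline between finitely and infinitely many levels. Rajkowski~\cite{Raj} studied a similar trade-off between variance and entropy in Bayesian clustering. Frame permutation quantization~\cite{FPQ} is another generalization of permutation coding, for which gains over ECSQ were observed numerically. We know of no earlier determination of the optimal dimension in~\cite[Thm.~1]{NVG}, or of the speed of convergence in Berger's theorem for a Gaussian source.

Section~\ref{sec:background} fixes notation and collects facts on order statistics. Section~\ref{sec:multiple} gives the general reduction and the structure of optimal compositions. Sections~\ref{sec:common} and~\ref{sec:different} treat common and different compositions, and Section~\ref{sec:conclusions} says what remains open. Two longer proofs are in the appendices.

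\section{Background}
\label{sec:background}
Throughout, $X$ is a standard Gaussian vector in $\R^n$. Sorting its components in descending order gives a vector $\xi$ in the cone $\cK=\{y:y_1\ge\cdots\ge y_n\}$. Rates are in nats.

\subsection{Permutation Codes and Their Cost}
Suppose $y\in\cK$ takes $K$ distinct values, called its \emph{levels}. Their multiplicities, from the largest level down, form the composition $\bn=(n_1,\ldots,n_K)$. The \emph{boundaries} are $k_i=n_1+\cdots+n_i$, with $k_0=0$, and the \emph{blocks} are $I_i=\{k_{i-1}+1,\ldots,k_i\}$. The permutation code (PC) generated by $y$ has $M(y)=M(\bn)=n!/\prod_i n_i!$ codewords.

A concentric permutation code (CPC) consists of $y^1,\ldots,y^J\in\cK$ and a \emph{selection rule} $\iota=\iota(\xi)\in\{1,\ldots,J\}$. It reproduces $X$ by the permutation of $y^\iota$ that is ordered like $X$, so $nD=E\|\xi-y^\iota\|^2$. Any measurable rule is allowed, including the nearest-neighbor rule of~\cite{NVG}. The variable rate and the fixed rate are given by
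\[
nR=H(\iota)+E[\ln M(y^\iota)]\qquad\mbox{and}\qquad nR=\ln\textstyle\sum_j M(y^j),
\]
and the first never exceeds the second. The \emph{cost} of a code is $n(D+\lambda R)$, with the variable rate unless we say otherwise. Thus costs are per block from now on. Minimizing the cost picks out points on the lower convex hull of the operating points~\cite{CLG}.

Let $\Lambda_n$ be the least cost of a single PC. The corresponding quantity for ECSQ, per letter, is
\[
L^*=\inf_q L(q),\qquad L(q)=E[(X_1-q(X_1))^2]+\lambda H(q(X_1)),
\]
where $q$ ranges over scalar quantizers with countably many levels.

Since $D\ge e^{-2R}$, rate zero is optimal when $\lambda\ge2$. \emph{We therefore fix $\lambda\in(0,2)$ and assume that $n$ is large enough in terms of $\lambda$.} Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\lambda$ unless stated otherwise. They never depend on $J$ or on the rule.

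\subsection{Gaussian Order Statistics}
Let $\phi$ be the standard Gaussian density, $Q$ its upper tail, and $h=\phi/Q=-(\ln Q)'$. The function $h$ is increasing, $h(0)>\ln2$, and $x\le h(x)\le x+\min(1,1/x)$ for $x>0$. Hence, for $0\le t\le x$,
\begin{equation}
Q(t+1)\le \frac{Q(t)}2,\qquad
\frac{x^2-t^2}2\le\ln\frac{Q(t)}{Q(x)}\le\frac{x^2-t^2}2+x-t. \label{eq:Q}
\end{equation}
Put $\tau_k=Q^{-1}(k/n)$ and $a=\tau_1\sim\sqrt{2\ln n}$. Let $m=E[\xi]$ and $\sigma_\ell=(E[(\xi_\ell-m_\ell)^8])^{1/8}$. By symmetry, $m_{n+1-\ell}=-m_\ell$ and $\sigma_{n+1-\ell}=\sigma_\ell$. Bounds of the following kind are well known~\cite{DN,BT,BL}.

\begin{lem}\label{lem:order}
We have $\tau_\ell\le m_\ell\le\tau_{\ell-1}$ and $\sum_{\ell\le k}m_\ell\le n\phi(\tau_k)=kh(\tau_k)$. For $\ell\le\lceil n/2\rceil$, we have $\sigma_\ell\le C\ell^{-1/2}(1+|\tau_\ell|)^{-1}$.
\end{lem}
\begin{IEEEproof}
The function $1/Q$ is convex, and $Q(\xi_\ell)$ has the $\mathrm{Beta}(\ell,n+1-\ell)$ distribution. For $\ell\ge2$, Jensen's inequality gives $1/Q(m_\ell)\le n/(\ell-1)$. Thus $m_\ell\le\tau_{\ell-1}$, and the lower bound follows by symmetry. For the second claim, take expectations in $\sum_{\ell\le k}\xi_\ell\le k\tau_k+\sum_{\ell\le n}(X_\ell-\tau_k)_+$.

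The density $f_\ell(x)=\ell h(x)\binom n\ell Q(x)^\ell(1-Q(x))^{n-\ell}$ of $\xi_\ell$ is log-concave, and Stirling's formula gives $f_\ell(\tau_\ell)\ge h(\tau_\ell)\sqrt{\ell/8}$. A centered log-concave density of unit variance is at most $1$, and its eighth moment is bounded by an absolute constant~\cite{LV}. Therefore $\sigma_\ell\le C/f_\ell(\tau_\ell)$.
\end{IEEEproof}

In particular $|m_\ell|\le a+1$. Since $(1+|\tau_\ell|)^2\asymp\ln(2n/\ell)$ for $\ell\le\lceil n/2\rceil$, we also obtain
\begin{equation}
\max_\ell\sigma_\ell^2\le\frac{C}{\ln n},\quad
\sum_\ell\sigma_\ell\le C\sqrt n,\quad
\sum_\ell\sigma_\ell^2\le C\ln\ln n,\quad
\sum_\ell\sigma_\ell^4\le\frac C{\ln^2n}. \label{eq:sums}
\end{equation}
We write $V=E\|\xi-m\|^2=O(\ln\ln n)$.

\section{Codes with Arbitrary Compositions}
\label{sec:multiple}
\subsection{Basic Reduction}
Let $P_\bn$ be the orthogonal projection that averages a vector over each block of $\bn$. Given compositions with $K_1,\ldots,K_J$ parts, their boundaries together cut $\{1,\ldots,n\}$ into at most $1+\sum_j(K_j-1)$ intervals $I$. For $v\in\R^n$, let $\overline v$ have the coordinates $|I|^{-1/2}\sum_{\ell\in I}v_\ell$. The first identity below is the computation behind~\cite[Thm.~1]{NVG}, applied to this common refinement.

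\begin{prop}\label{prop:reduce}
For every CPC and every $j$,
\begin{equation}
\|\xi-y^j\|^2=\|\overline\xi-\overline{y^j}\|^2+\|\xi\|^2-\|\overline\xi\|^2. \label{eq:reduce}
\end{equation}
With $p_j=\Pr(\iota=j)$ and $z^j=E[\xi\mid\iota=j]$, the cost equals
\begin{equation}
E\|\xi-z^\iota\|^2+\lambda H(\iota)+\textstyle\sum_jp_jF_{z^j}(y^j),
\quad\mbox{where } F_z(y)=\|z-y\|^2+\lambda\ln M(y). \label{eq:F}
\end{equation}
For a given rule, the best $y^j$ with composition $\bn$ is $P_\bn z^j$.
\end{prop}
\begin{IEEEproof}
Project $\xi$ onto the vectors that are constant on each $I$. This subspace contains every $y^j$, and $v\mapsto\overline v$ is an isometry on it, which gives (\ref{eq:reduce}). Conditioning on $\iota$ gives (\ref{eq:F}). The entries of $z^j$ are strictly decreasing, so $P_\bn z^j$ lies in $\cK$ and has composition $\bn$.
\end{IEEEproof}

Subcodes with $p_j=0$ are ignored in such statements. By (\ref{eq:reduce}), designing a CPC with given compositions amounts to designing a VQ for $\overline\xi$ whose $j$th point lies in a given $K_j$-dimensional subspace. This helps only if the $K_j$ are small, which we prove next.

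\subsection{Structure of Optimal Compositions}
Let $\epsilon=(\ln n)^{-1/4}$. Call a composition \emph{admissible} if it minimizes
\begin{equation}
S(\bn)=E\|Z-P_\bn Z\|^2+\lambda\ln M(\bn) \label{eq:S}
\end{equation}
over all compositions of $n$, for some random vector $Z$ with $E[(Z_\ell-m_\ell)^2]\le\epsilon^2$ for all $\ell$. Taking $Z=m$ shows that an optimal PC has an admissible composition.

For a composition, define the \emph{thresholds} $t_i=\tau_{k_i}$, and let $c_i$ be the average of $m_\ell$ over $I_i$. Given $T>0$, the \emph{upper tail} consists of the blocks $i=1,\ldots,i_+$ with $t_i\ge T$. The \emph{lower tail} consists of the blocks with $t_{i-1}\le-T$. The other blocks are \emph{central}.

\begin{thm}\label{thm:structure}
There are $T\ge2$ and $\delta>0$, depending only on $\lambda$, such that every admissible composition has $K=\kappa+O(1)$ parts and the following properties.
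\begin{enumerate}
\item[(a)] We have $i_+=\kappa/2+O(1)$ and $t_1\asymp a$. For $i\le i_+$,
\[
t_i\asymp\rho^{\,i_+-i},\qquad t_i\le c_i\le t_i+1,\qquad n_i\ge k_i/2 .
\]
For $2\le i\le i_+$, we have $t_{i-1}=\rho t_i+O(1)$, $t_{i-1}\ge t_i+1$, and $n_i\ge6n_{i-1}$. The mirror images of these statements hold in the lower tail.
\item[(b)] There are $O(1)$ central blocks, each of size at least $n/C$. Also, $c_i-c_{i+1}\ge\delta$ for all $i<K$.
\item[(c)] The sequence $n_1,\ldots,n_K$ is unimodal, with its peak at an index $K/2+O(1)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:structure}.
\end{IEEEproof}

\section{Design with a Common Composition}
\label{sec:common}
\subsection{Dimension of the Quantizer}
With a common composition, $\overline\xi\in\R^K$ is the vector quantized in~\cite[Thm.~1]{NVG}.

\begin{thm}\label{thm:common}
The following hold for every $J$, with either fixed or variable rate.
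\begin{enumerate}
\item[(a)] For any selection rule, every common composition of least cost is admissible. In particular, it has $K=\kappa+O(1)$ parts and is unimodal.
\item[(b)] Every CPC with a common composition has cost at least $\Lambda_n+\lambda H(\iota)-C$.
\item[(c)] For an admissible common composition and any $d\ge1$, there is a set $A$ of at most $d$ blocks with the following property. Requiring the subcodes to share their levels outside $A$, and the rule to depend only on $(\overline\xi_i)_{i\in A}$, raises the least cost by at most $C\rho^{-d}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) By Proposition~\ref{prop:reduce}, the part of the cost that depends on the composition is (\ref{eq:S}) with $Z=z^\iota$. The fixed rate only replaces $H(\iota)$ by $\ln J$. By (\ref{eq:sums}), $E[(Z_\ell-m_\ell)^2]\le\sigma_\ell^2\le\epsilon^2$.

(b) By (a), we may assume that the composition is admissible. Minkowski's inequality gives $\var\overline\xi_i\le n_i^{-1}(\sum_{\ell\in I_i}\sigma_\ell)^2$. For a central block this is $O(1)$, by (\ref{eq:sums}). In the upper tail, Lemma~\ref{lem:order} gives
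\begin{equation}
\var\overline\xi_i\le\frac{2}{k_i}\Bigl(\sum_{\ell\le k_i}\frac C{t_i\sqrt\ell}\Bigr)^2=O(t_i^{-2})=O(\rho^{-2(i_+-i)}), \label{eq:var}
\end{equation}
and the lower tail is symmetric. Thus $\sum_i\var\overline\xi_i=O(1)$. Every $y^j$ is in the range of $P_\bn$, so
\[
nD\ge E\|\xi-P_\bn\xi\|^2=E\|\xi-P_\bn m\|^2-\textstyle\sum_i\var\overline\xi_i .
\]
The claim follows because $E\|\xi-P_\bn m\|^2+\lambda\ln M(\bn)\ge\Lambda_n$.

(c) We may assume $d<K$. Let $A$ index the $d$ largest variances. By (\ref{eq:var}), the others sum to $O(\rho^{-d})$. Take any rule and its optimal levels $\mu_i^j$. For $i\notin A$, replace $\mu_i^j$ by $c_i$. For $i\in A$, replace it by the nearest point of $[c_i-\delta/3,c_i+\delta/3]$. The new levels are strictly decreasing. By the centroid property and Jensen's inequality, $nD$ rises by at most
\[
\sum_{i\notin A}\var\overline\xi_i+\frac9{\delta^2}\sum_{i\in A}n_iE[(\mu_i^\iota-c_i)^4]
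\le C\rho^{-d}+\frac9{\delta^2}\sum_\ell\sigma_\ell^4 .
\]
This is $O(\rho^{-d})$, because $\rho^{-d}\ge\rho^{-K}\asymp1/\ln n$. Finally, select $j$ to minimize $\|\overline\xi-\overline{y^j}\|^2-\lambda\ln p_j$, omitting the last term at fixed rate. This rule uses only the coordinates in $A$. It does not raise the cost, since entropy is at most cross-entropy.
\end{IEEEproof}

Conjecture~2 of~\cite{NVG} predicts that optimal compositions are unimodal with the peak at the middle index. For Gaussian codes on the convex hull and large $n$, part~(a) proves the unimodality and locates the peak up to a bounded shift.

\subsection{Performance}
By Stirling's formula, with the sum over the $K$ parts,
\begin{equation}
-K\le \ln M(\bn)-\Bigl[nH(\bn/n)-\tfrac12\textstyle\sum_i\ln n_i+\tfrac12\ln n\Bigr]\le1 . \label{eq:stirling}
\end{equation}
Each large part thus saves about $\frac12\ln n$ nats relative to entropy coding. These savings turn out to dominate all losses.

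\begin{thm}\label{thm:value}
The least cost of a PC is
\[
\Lambda_n=nL^*-\frac{\lambda}{2\ln\rho}\,\ln n\,\ln\ln n+O(\ln n).
\]
The same formula gives the infimum of the cost over all CPCs with a common composition, at fixed or variable rate.
\end{thm}
\begin{IEEEproof}
The last claim follows from the first and Theorem~\ref{thm:common}(b).

\emph{Lower bound.} An optimal PC $y$ has levels $c_i$. Let $q_n$ be the scalar quantizer that maps $(t_i,t_{i-1}]$ to $c_i$. Its cells have probabilities $n_i/n$. Summation by parts and Lemma~\ref{lem:order} give
\[
\langle m,y\rangle=\sum_{i<K}(c_i-c_{i+1})\sum_{\ell\le k_i}m_\ell\le n\sum_{i<K}(c_i-c_{i+1})\phi(t_i)=nE[X_1q_n(X_1)].
\]
Hence $E\|\xi-y\|^2\ge nE[(X_1-q_n(X_1))^2]$. By (\ref{eq:stirling}) and Theorem~\ref{thm:structure},
\begin{equation}
\Lambda_n\ge nL(q_n)-\tfrac\lambda2\kappa\ln n-O(\ln n), \label{eq:lower}
\end{equation}
and $L(q_n)\ge L^*$.

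\emph{Upper bound.} Let $q$ be a nondecreasing quantizer with finitely many cells, of probabilities $\pi_i>0$. For $|x|\le a+1$ in cell $i$, let $f(x)=(x-q(x))^2-\lambda\ln\pi_i$. Let $f=0$ elsewhere. Each $m_\ell$ lies in $[\tau_\ell,\tau_{\ell-1}]$, an interval of probability $1/n$. Comparing $f(m_\ell)$ with the mean of $f$ on this interval gives
\[
\textstyle\sum_\ell f(m_\ell)\le nE[f(X_1)]+\mathrm{TV}(f)\le nL(q)+\mathrm{TV}(f),
\]
where TV denotes total variation. Consider the PC with $y_\ell=q(m_\ell)$, and let $n_i$ count the $m_\ell$ in cell $i$. Then $n_i\ge n\pi_i-2$ and $nH(\bn/n)\le-\sum_in_i\ln\pi_i$. Its cost is $V+F_m(y)$, so (\ref{eq:stirling}) yields
\begin{equation}
\Lambda_n\le nL(q)+\mathrm{TV}(f)-\tfrac\lambda2\textstyle\sum_{i:\,n_i>0}\ln n_i+O(\ln n). \label{eq:upper}
\end{equation}

Quantizers of this kind approach $L^*$. To see this, take any quantizer with levels $v_i$ and probabilities $\pi_i$, re-encode by minimizing $(x-v_i)^2-\lambda\ln\pi_i$ over $i\le r$, and let $r\to\infty$ using dominated convergence. For fixed $q$, $\mathrm{TV}(f)=o(n)$. So (\ref{eq:upper}) gives $\limsup_n\Lambda_n/n\le L^*$, and then (\ref{eq:lower}) gives $L(q_N)\to L^*$ as $N\to\infty$.

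Now fix $n$ and use $q=q_N$ in (\ref{eq:upper}), with $N$ large. We apply Theorem~\ref{thm:structure} at length $N$. On the $O(1)$ central cells, $f=O(1)$. On an upper-tail cell, $\pi_i\ge Q(t_i)/2$ and $f=O(t_i^2)$. The $t_i$ grow geometrically and $f$ is piecewise convex, so $\mathrm{TV}(f)=O(a^2)=O(\ln n)$.

There are $\kappa/2-O(1)$ cells with $T\le t_i\le a/2$. For each of them $n\pi_i\ge4$, so $\ln n_i\ge\ln n-O(t_i^2)$. Adding the lower tail gives $\sum_i\ln n_i\ge\kappa\ln n-O(\ln n)$. These bounds are uniform in $N$, and letting $N\to\infty$ completes the proof.
\end{IEEEproof}

In particular, at every slope $\lambda\in(0,2)$, all sufficiently long optimal PCs lie strictly below the convex hull of the ECSQ operating points.

\section{Design with Different Compositions}
\label{sec:different}
\subsection{Dimension of the Quantizer}
A subcode that is rarely selected may have an unusual composition. Such subcodes can be replaced at negligible cost.

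\begin{thm}\label{thm:different}
Consider variable-rate coding with any $J$ and any selection rule. Choose the initial codewords, including their compositions, to minimize the cost.
\begin{enumerate}
\item[(a)] With probability $1-O(1/\ln n)$, the selected subcode has an admissible composition.
\item[(b)] All compositions can be made admissible at an extra cost of $O((\ln n)^{-3/4})$. The VQ in (\ref{eq:reduce}) then has dimension at most $J(\kappa+C)$.
\item[(c)] The cost is at least $\Lambda_n-O(\sqrt{n\ln\ln n})$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Write $z=z^\iota$ and $y=y^\iota$. By (\ref{eq:F}), $y$ minimizes $F_z$. Let $\nu=(\sum_\ell(z_\ell-m_\ell)^4)^{1/4}$. The inequalities of Jensen and Minkowski give $(E[\nu^8])^{1/2}\le\sum_\ell\sigma_\ell^4=O(1/\ln^2n)$.

(a) The composition of $y$ is admissible when $\nu\le\epsilon$, and $\Pr(\nu>\epsilon)\le\epsilon^{-4}E[\nu^4]=O(1/\ln n)$.

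(b) Let $z'_\ell$ be the point of $[m_\ell-\epsilon,m_\ell+\epsilon]$ nearest to $z_\ell$. Then $z'$ is strictly decreasing, and a minimizer $y'$ of $F_{z'}$ has an admissible composition. We have $\|z-z'\|_1\le\epsilon^{-3}\nu^4$. The entries of $y$ and $y'$ are averages of entries of $z$ and $z'$, so they are at most $a+1+\nu$ in absolute value. Thus
\[
F_z(y')-F_z(y)=F_{z'}(y')-F_{z'}(y)+2\langle z-z',y-y'\rangle\le4\epsilon^{-3}\nu^4(a+1+\nu).
\]
The right side has expectation $O((\ln n)^{3/4+1/2-2})$.

(c) Let $\Lambda$ be the cost. We may assume $\Lambda\le\Lambda_n\le n$. The triangle and Cauchy--Schwarz inequalities give $\Lambda_n\le V+E[F_m(y)]\le\Lambda+2\sqrt{\Lambda V}+2V$.
\end{IEEEproof}

The choice in this theorem needs no exhaustive search. Apart from the constant $\lambda\ln n!$, the quantity $F_z(P_\bn z)$ is a sum over blocks. Given $z^j$, the best composition is therefore a shortest path in an acyclic graph with $O(n^2)$ edges, as in scalar quantizer design~\cite{ME}.

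\subsection{Gain from Varying the Composition}
By (\ref{eq:var}), the benefit of adapting a level decays geometrically along each tail. The benefit of adapting a boundary does not decay. Each tail boundary behaves like one coordinate of a white Gaussian source, with weight
\[
\omega=\frac{8\lambda}{4-\lambda^2}.
\]
For a finite codebook $\cW\subset\R^B$ and a standard Gaussian vector $W\in\R^B$, define
\[
g(\cW)=\omega\Bigl(B-E\min_{w\in\cW}\|W-w\|^2\Bigr)-\lambda\ln|\cW| .
\]

\begin{thm}\label{thm:gain}
Fix $\cW$, and let $G=G_n$ be positive integers with $GB\le\kappa-\sqrt\kappa$. For $n$ large in terms of $\lambda$ and $\cW$, there is a fixed-rate CPC with $J=|\cW|^G$ subcodes, all having the same levels, whose cost is at most
\begin{equation}
\Lambda_n+C-G\,(g(\cW)-o(1)). \label{eq:gain}
\end{equation}
Here $C$ depends only on $\lambda$. Consequently, for each fixed $r>0$ there are fixed-rate CPCs with $J\le(\ln n)^{r/\ln\rho}$ and cost at most
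\begin{equation}
\Lambda_n-\bigl[\omega(1-e^{-2r})-\lambda r-o(1)\bigr]\kappa . \label{eq:gain2}
\end{equation}
\end{thm}
\begin{IEEEproof}
The bound (\ref{eq:gain}) is proved in Appendix~\ref{app:gain}. By the Gaussian rate--distortion theorem~\cite{CT}, for each $\eta>0$ there are $B$ and $\cW$ with $\ln|\cW|\le rB$ and $E\min_w\|W-w\|^2\le B(e^{-2r}+\eta)$. Take $G=\lfloor(\kappa-\sqrt\kappa)/B\rfloor$, so that $J\le e^{r\kappa}$, and let $\eta\to0$ slowly with $n$.
\end{IEEEproof}

The best choice in (\ref{eq:gain2}) is $e^{2r}=s$, where $s=16/(4-\lambda^2)>4$. The coefficient of $\kappa$ is then $\frac\lambda2(s-1-\ln s)>0.8\lambda$. By Theorem~\ref{thm:common}(b), these codes beat every common-composition code by an unbounded amount per block, even one that uses entropy coding and arbitrarily many subcodes.

A bounded number of subcodes already gives a strict improvement. For $\cW=\{\pm\sqrt{2/\pi}\}$ we have $g(\cW)\ge\lambda(4/\pi-\ln2)>0$, so a large constant $G$ suffices. In either case, once $X$ is sorted and the partial sums of $\xi$ are stored, each subcode is evaluated in $O(\kappa)$ operations. Finding the nearest codeword thus still takes $O(n\log n)$ operations.

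\section{Conclusions}
\label{sec:conclusions}
For long Variant~I codes and a Gaussian source at a fixed slope, the number $\kappa$ in (\ref{eq:kappa}) plays three roles. Up to $O(1)$, it is the dimension of the optimal common-composition design. It multiplies the saving of $\frac\lambda2\ln n$ over ECSQ. It also sets the scale of a further gain that only different compositions can provide.

We have not proved that (\ref{eq:gain2}) is optimal. Our bounds place the largest gain over a single PC between the orders $\ln\ln n$ and $\sqrt{n\ln\ln n}$ per block. We have also not treated Variant~II codes or operating points off the convex hull. The results are asymptotic and make no prediction for the short block lengths simulated in~\cite{NVG}.

\appendices
\section{Proof of Theorem~\ref{thm:structure}}
\label{app:structure}
Reversing the indices and negating $Z$ preserves admissibility, so it suffices to study the upper tail. The average of $m$ over $I_i$ is at most its average over $\{1,\ldots,k_i\}$. Lemma~\ref{lem:order} therefore gives
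\begin{equation}
t_i\le c_i\le t_{i-1},\qquad c_i\le h(t_i)\le\max(t_i,0)+1 . \label{eq:ci}
\end{equation}

Consider two adjacent index intervals, of sizes $u\le v$ in either order, on which the averages of $m$ differ by $\Delta\ge0$. Using them as one block instead of two changes $S$ by
\begin{equation}
\frac{uv}{u+v}\tilde\Delta^2-\lambda\ln\binom{u+v}u, \label{eq:merge}
\end{equation}
where $\tilde\Delta$ is the root-mean-square difference of the two averages of $Z$. Thus $|\tilde\Delta-\Delta|\le2\epsilon$. The bounds $(N/u)^u\le\binom Nu\le(eN/u)^u$ imply
\begin{equation}
\ln(1+v/u)\le\frac{u+v}{uv}\ln\binom{u+v}u\le3+\ln(1+v/u). \label{eq:binom}
\end{equation}
Let $\delta=\frac12\sqrt{\lambda\ln2}<1$, and assume $2\epsilon\le\delta$.

\emph{Merging blocks.} Merging blocks $i-1$ and $i$ cannot lower $S$, so
\begin{equation}
(c_{i-1}-c_i+2\epsilon)^2\ge\lambda\ln\Bigl(1+\max\Bigl\{\frac{n_i}{n_{i-1}},\frac{n_{i-1}}{n_i}\Bigr\}\Bigr). \label{eq:nomerge}
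\end{equation}
In particular $c_{i-1}-c_i\ge\delta$. Suppose $i\ge2$ and $t=t_i\ge2/\delta$, and put $w=t_{i-1}-t$. By (\ref{eq:ci}), $c_{i-1}-c_i\le w+1/t$, so $w\ge\delta/2$. Also $1+n_i/n_{i-1}\ge k_i/k_{i-1}=Q(t)/Q(t+w)$. Now (\ref{eq:Q}) and (\ref{eq:nomerge}) give $(w+2)^2\ge\lambda w(w+2t)/2$. Dividing by $w$ yields $(1-\lambda/2)w\ge\lambda t-4-8/\delta$. Since $\lambda/(1-\lambda/2)=\rho-1$,
\begin{equation}
t_{i-1}\ge\rho t_i-C_1\qquad\mbox{if } i\ge2\mbox{ and }t_i\ge2/\delta, \label{eq:growlow}
\end{equation}
for a constant $C_1\ge1$.

\emph{Splitting a block.} For any block $i$, put $t=\max(t_i,0)$, $x=\rho t+37/(2-\lambda)$, and $w=x-t$. Suppose that $\min(t_{i-1},a)\ge x+2$. Then $k=\lfloor nQ(x)\rfloor\ge1$, and (\ref{eq:Q}) gives $x\le\tau_k\le x+1$. Split the block after index $k$. By (\ref{eq:Q}), the sizes $u=k-k_{i-1}$ and $v=k_i-k$ satisfy
\[
\tfrac12nQ(x+1)\le u\le nQ(x)\le v,\qquad u+v\le2nQ(t).
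\]
The average of $m$ is at least $x$ on the upper piece and at most $c_i\le t+1$ on the lower piece. The split cannot lower $S$, so (\ref{eq:merge}), (\ref{eq:binom}), and (\ref{eq:Q}) give
\[
(w-2)^2\le\lambda\Bigl[3+\ln\frac{4Q(t)}{Q(x+1)}\Bigr]\le\lambda\Bigl[5+\frac{(w+1)(w+2t+3)}2\Bigr].
\]
Use $(w-2)^2\ge(w+1)(w-5)$ and divide by $w+1$. This gives $(1-\lambda/2)w\le\lambda t+18$, that is, $x\le\rho t+36/(2-\lambda)$, a contradiction. After enlarging $C_1$, we conclude that
\begin{equation}
\min(t_{i-1},a)\le\rho\max(t_i,0)+C_1\qquad\mbox{for all } i. \label{eq:growup}
\end{equation}

\emph{Part (a).} Let $C_2=C_1/(\rho-1)$ and $T=\max(2/\delta,2C_2)$. Applying (\ref{eq:growup}) to block $i_++1$ shows that $i_+\ge1$ and $T\le t_{i_+}\le\rho T+C_1$. All finite thresholds are at most $a$. So for $2\le i\le i_+$, (\ref{eq:growlow}) and (\ref{eq:growup}) give $|t_{i-1}-\rho t_i|\le C_1$. Equivalently,
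\[
t_{i-1}-C_2\ge\rho(t_i-C_2),\qquad t_{i-1}+C_2\le\rho(t_i+C_2).
\]
Hence $t_i\asymp\rho^{\,i_+-i}$. Applying (\ref{eq:growup}) to block $1$ gives $t_1\asymp a$, so $i_+=\ln a/\ln\rho+O(1)=\kappa/2+O(1)$. Moreover $t_{i-1}-t_i\ge(\rho-1)T-C_1\ge1$, so $k_i/k_{i-1}\ge e^T>7$. This gives the claims on $n_i$, and (\ref{eq:ci}) gives the claim on $c_i$.

\emph{Part (b).} Since $t_{i-1}-t_{i+1}\ge c_i-c_{i+1}\ge\delta$, only $O(1)$ thresholds lie in $(-T,T)$. Thus there are $O(1)$ central blocks, and $K=\kappa+O(1)$. Their averages $c_i$ are bounded, so by (\ref{eq:nomerge}) their sizes have bounded ratios. These sizes sum to at least $n(1-2Q(T))$, so each is at least $n/C$.

\emph{Part (c).} We adapt the exchange argument used for ordinary PCs in~\cite[Thm.~3]{BJW}. By (b), there is a constant $\eta\in(0,T)$ such that at most one threshold lies in $(-\eta,\eta)$. By symmetry, it suffices to show that $t_i\ge\eta$ implies $n_i<n_{i+1}$. The peak is then at a central block.

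Suppose this fails for infinitely many $n$. By (a), the offending index has $i\ge i_+$. Along a subsequence, $(k_{i-1},k_i,k_{i+1})/n\to(s_0,s_1,s_2)$, where
\[
0<s_0<s_1<s_2<1,\qquad \bar s:=(s_0+s_2)/2\le s_1<1/2 .
\]
Let $A(s)$ be the integral over $[s_0,s]$ of $Q^{-1}$ minus its average on $[s_0,s_2]$. Then $A$ vanishes at $s_0$ and $s_2$ and is positive between them. Compare $k_i$ with the boundary $\lfloor sn\rfloor$, divide (\ref{eq:merge}) by $n$, and pass to the limit. It follows that $s_1$ maximizes
\[
\frac{A(s)^2}{(s-s_0)(s_2-s)}-\lambda H_{\rm b}\Bigl(\frac{s-s_0}{s_2-s_0}\Bigr)
\]
over $(s_0,s_2)$, where $H_{\rm b}$ is the binary entropy. Everything here except $A$ is symmetric about $\bar s$.

Put $\psi(x)=A(\bar s-x)-A(\bar s+x)$ for $0\le x\le(s_2-s_0)/2$. Since $A''=-1/(\phi\circ Q^{-1})$ and $\bar s<1/2$, the function $\psi$ is strictly concave. It vanishes at both endpoints, so it is positive between them and $\psi'(0)>0$. If $s_1>\bar s$, the reflected point $2\bar s-s_1$ gives a larger value. If $s_1=\bar s$, then $A'(\bar s)=-\psi'(0)/2\ne0$, so $s_1$ is not a critical point. Both cases contradict maximality.

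\section{Proof of Theorem~\ref{thm:gain}}
\label{app:gain}
Start from an optimal PC. Its composition is admissible and its levels are the $c_i$. Let $y(b)$ have the same levels and the boundaries $k_i+b_i$. Define
\[
\Phi(b)=\|\xi-y(b)\|^2+\lambda\ln M(y(b)),
\]
so that $E[\Phi(b)]\ge E[\Phi(0)]=\Lambda_n$ for each fixed $b$. Put $\Delta_i=c_i-c_{i+1}$, $\gamma=1-1/\rho$, and $\alpha=\gamma-\lambda/2$. Then $\alpha=\lambda/(2\rho)>0$ and $\gamma^2/\alpha=\omega$. Below, $o(\cdot)$ terms may depend on $\cW$, but they are uniform over boundaries and subcodes.

Call boundary $i$ \emph{active} if $\ln\kappa\le|t_i|\le a/2$. By Theorem~\ref{thm:structure}, each tail has $\kappa/2-O(\ln\ln\kappa)$ active boundaries. We can thus choose $G$ disjoint groups, each made of $B$ consecutive active boundaries from one tail. We move only these boundaries and one more, the \emph{balancing} boundary $i_+-1$.

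The two tails involve different blocks, so their effects on $\Phi$ add. We give the estimates for the upper tail, and those for the lower tail are their mirror images. Uniformly over the active boundaries of the upper tail,
\begin{equation}
k_i\ge\sqrt n,\quad k_i/n\to0,\quad k_{i-1}/k_i\to0,\quad h(t_i)\sim t_i,\quad\Delta_i\sim\gamma t_i . \label{eq:active}
\end{equation}

\emph{Step 1: The subcodes.} A subcode is specified by one point of $\cW$ for each group. This assigns a number $w_i$ to each grouped boundary. Put $u_i=(\gamma/\alpha)w_i$ and $b_i=\lfloor u_i\sqrt{k_i}\rfloor$. The balancing boundary will move by at most $\sqrt n$.

For integers $|\beta|\le N/2$,
\[
\ln\frac{(N+\beta)!}{N!}=\beta\ln N+\frac{\beta^2}{2N}+O\Bigl(\frac{|\beta|}N+\frac{|\beta|^3}{N^2}\Bigr).
\]
There are at most $2GB+2$ affected blocks. Each has $n_i\ge\sqrt n/2$, and $|b_i-b_{i-1}|/\sqrt{n_i}$ is bounded. Therefore
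\begin{equation}
\ln\frac{M(y(b))}{M(y(0))}=\sum_ib_i\ln\frac{n_{i+1}}{n_i}-\sum_i\frac{(b_i-b_{i-1})^2}{2n_i}+o(G). \label{eq:rate}
\end{equation}
With the balancing boundary unmoved, this is $o(\sqrt n)$. Indeed, $0\le\ln(n_{i+1}/n_i)=O(t_i^2)$, and the sum of $t_i^2\sqrt{Q(t_i)}$ over these active boundaries tends to zero. Each unit step of the balancing boundary raises $\ln M$ by an amount in $[1,C]$, because $6\le n_{i_+}/n_{i_+-1}=O(1)$. For each subcode we can therefore place it so that
\begin{equation}
\ln M(y(0))-C\le\ln M(y(b))\le\ln M(y(0)). \label{eq:balance}
\end{equation}

\emph{Step 2: Expansion of the cost.} Let $\sum'$ mean the sum over $k_i<\ell\le k_i+b_i$ if $b_i\ge0$, and minus the sum over $k_i+b_i<\ell\le k_i$ if $b_i<0$. Moving index $\ell$ from level $c_{i+1}$ to level $c_i$ changes the squared error by $-\Delta_i(2\xi_\ell-c_i-c_{i+1})$. With (\ref{eq:rate}), this gives
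\begin{equation}
\Phi(b)-\Phi(0)=\sum_i\Bigl[\theta_ib_i-2\Delta_i{\sum}'(m_\ell-t_i)-\frac{\lambda(b_i-b_{i-1})^2}{2n_i}-2\Delta_i{\sum}'(\xi_\ell-m_\ell)\Bigr]+o(G), \label{eq:expand}
\end{equation}
where $\theta_i=\lambda\ln(n_{i+1}/n_i)-\Delta_i(2t_i-c_i-c_{i+1})$.

\emph{Step 3: The deterministic terms.} By Lemma~\ref{lem:order}, $nQ(m_\ell)=\ell+O(1)$. Also $\ln(nQ(m_\ell)/k_i)=-\int_{t_i}^{m_\ell}h$. So at a grouped or balancing boundary, for $|\ell-k_i|\le|b_i|+1$,
\begin{equation}
m_\ell-t_i=-(1+o(1))\,\frac{\ell-k_i+O(1)}{k_ih(t_i)} . \label{eq:local}
\end{equation}
Moving this boundary alone by $\pm1$ therefore changes $E[\Phi]$ by $\pm\theta_i+O(1/k_i)$. Neither move lowers the cost, so $\theta_i=O(1/k_i)$ and $\theta_ib_i=o(1)$.

At a grouped boundary, (\ref{eq:active}) and (\ref{eq:local}) show that the second term in (\ref{eq:expand}) is $\gamma u_i^2+o(1)$ and the third is $-\lambda u_i^2/2+o(1)$. Their sum is $\alpha u_i^2+o(1)$. At the balancing boundary, the second term is $O(1)$. All remaining third terms are nonpositive, and we discard them.

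\emph{Step 4: The random terms.} At the balancing boundary, the last term in (\ref{eq:expand}) is at most $2\Delta_i\sum_{|\ell-k_i|\le\sqrt n}|\xi_\ell-m_\ell|$ for every subcode. By Lemma~\ref{lem:order}, this has expectation $O(1)$.

At a grouped boundary, write $k=k_i$ and $t=t_i$. Set $Y_\ell=\sqrt k\,t\,(\xi_\ell-m_\ell)$ and $W_i=Y_k$. We use the standard representation $Q(\xi_\ell)=\Gamma_\ell/\Gamma_{n+1}$, where the $\Gamma_\ell$ are partial sums of independent unit exponential variables~\cite{DN}. Along any sequence of such boundaries, and of indices with $\ell/k\to1$, Chebyshev's inequality and (\ref{eq:active}) give
\[
\sqrt k\,\ln\frac{Q(\xi_\ell)}{Q(m_\ell)}=\frac{\Gamma_k-k}{\sqrt k}+o_P(1).
\]
The left side is $-\sqrt k\int_{m_\ell}^{\xi_\ell}h=-(1+o_P(1))Y_\ell$. Thus $Y_\ell=(k-\Gamma_k)/\sqrt k+o_P(1)$. By Lemma~\ref{lem:order}, the $Y_\ell$ have bounded eighth moments. Hence $E|Y_\ell-W_i|\to0$, uniformly over the indices that any subcode moves across this boundary. The number of these indices is a bounded multiple of $\sqrt k$. It follows that
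\[
-2\Delta_i{\sum}'(\xi_\ell-m_\ell)=-2\gamma u_iW_i+e_i,
\]
where the maximum of $|e_i|$ over all subcodes has expectation $o(1)$.

Since $k_{i-1}/k_i\to0$, we also have $W_i=(n_i-\Gamma_{k_i}+\Gamma_{k_{i-1}})/\sqrt{n_i}+o_P(1)$. These increments are independent. So the $B$ variables $W_i$ in a group converge in distribution to a standard Gaussian vector, along any sequence of groups. Their moments are bounded, so expectations of Lipschitz functions converge as well, uniformly over the groups.

\emph{Step 5: The selection rule.} Up to the errors above, a grouped boundary contributes
\[
\alpha u_i^2-2\gamma u_iW_i=\omega(w_i^2-2w_iW_i).
\]
In each group, select the point of $\cW$ that minimizes the sum of these terms. The minimum is a Lipschitz function of the $W_i$. By Step~4, its expectation is $-\omega(B-E\min_w\|W-w\|^2)+o(1)$. For the selected $b$, we obtain
\[
E[\Phi(b)]\le\Lambda_n+C-G\Bigl[\omega\Bigl(B-E\min_{w\in\cW}\|W-w\|^2\Bigr)-o(1)\Bigr].
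\]
By (\ref{eq:balance}), the fixed rate satisfies $nR\le G\ln|\cW|+E[\ln M(y(b))]+C$. The cost is therefore at most $E[\Phi(b)]+\lambda G\ln|\cW|+\lambda C$, which proves (\ref{eq:gain}).

\begin{thebibliography}{99}
\bibitem{Dunn} J.~G. Dunn, ``Coding for continuous sources and channels,'' Ph.D. dissertation, Columbia Univ., 1965.
\bibitem{BJW} T.~Berger, F.~Jelinek, and J.~K. Wolf, ``Permutation codes for sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~18, no.~1, pp. 160--169, 1972.
\bibitem{Berger} T.~Berger, ``Optimum quantizers and permutation codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~18, no.~6, pp. 759--765, 1972.
\bibitem{GSW} V.~K. Goyal, S.~A. Savari, and W.~Wang, ``On optimal permutation codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, no.~7, pp. 2961--2971, 2001.
\bibitem{Lu} L.~Lu, G.~Cohen, and P.~Godlewski, ``Composite permutation coding of speech waveforms,'' in \emph{Proc. ICASSP}, 1986, pp. 2359--2362.
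\bibitem{NVG} H.~Q. Nguyen, L.~R. Varshney, and V.~K. Goyal, ``Concentric permutation source codes,'' \emph{IEEE Trans. Commun.}, vol.~58, no.~11, 2010; arXiv:0909.0704.
\bibitem{GLCB} A.~Gy\"orgy, T.~Linder, P.~A. Chou, and B.~J. Betts, ``Do optimal entropy-constrained quantizers have a finite or infinite number of codewords?'' \emph{IEEE Trans. Inform. Theory}, vol.~49, no.~11, 2003.
\bibitem{Raj} {\L}.~Rajkowski, ``Analysis of the maximal posterior partition in the Dirichlet process Gaussian mixture model,'' arXiv:1606.03275.
\bibitem{FPQ} H.~Q. Nguyen, V.~K. Goyal, and L.~R. Varshney, ``Frame permutation quantization,'' arXiv:0909.1599.
\bibitem{CLG} P.~A. Chou, T.~Lookabaugh, and R.~M. Gray, ``Entropy-constrained vector quantization,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, no.~1, pp. 31--42, 1989.
\bibitem{DN} H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd~ed. Wiley, 2003.
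\bibitem{BT} S.~Boucheron and M.~Thomas, ``Concentration inequalities for order statistics,'' \emph{Electron. Commun. Probab.}, vol.~17, 2012; arXiv:1207.7209.
\bibitem{BL} S.~Bobkov and M.~Ledoux, ``One-dimensional empirical measures, order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math. Soc.}, vol.~261, 2019.
\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, no.~3, pp. 307--358, 2007.
\bibitem{ME} D.~Muresan and M.~Effros, ``Quantization as histogram segmentation: Optimal scalar quantizer design in network systems,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~1, 2008.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}
\end{document}
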